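# SLICE SIZE AND THE VARIANCE OF SLICED INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract.* Sliced inverse regression estimates $\Lambda=E\,\mathrm{Cov}(x|y)$ by averaging sample covariance matrices over slices of $c$ consecutive observations. In the theory of Zhu and Ng (1995), where $c$ is of smaller order than $\sqrt n$, larger slices reduce the variance. We show that the random displacement of the slice boundaries produces a further component of variance. Assuming finite fourth moments and conditions on the total variation and the tails of the inverse regression curve, we find the exact worst-case order of the variance for every $c$ dividing $n$. For total variation of order $r\in(1/2,1]$, the worst-case standard deviation peaks when $c$ is of order $\sqrt n$, where it has order $n^{r-1}$ instead of $n^{-1/2}$. At that slice size we obtain explicit non-normal limits, for curves of order $r<1/2$ with square summable jumps and for a Weierstrass curve. Averaging over shifts of the slices removes the new component under fourth moments alone.

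*Key words and phrases:* Concomitants, eigenvalues, non-normal limit, slice size, sliced inverse regression, total variation.

## 1. Introduction

Sliced inverse regression (Li (1991)) is designed for the model

$$y=f(\beta_1^\top x,\ldots,\beta_K^\top x,\xi),\tag{1.1}$$

in which $x\in R^p$, the error $\xi$ is independent of $x$, and $f$ is unknown. One form of the method rests on an eigen analysis of

$$\Lambda=E\,\mathrm{Cov}(x|y).\tag{1.2}$$

The $n$ observations are sorted by $y$ and cut into $H$ slices of $c$ observations. The estimator $\Lambda_n$ is the average of the $H$ sample covariance matrices of $x$.

Hsing and Carroll (1992) proved asymptotic normality for $c=2$. Zhu and Ng (1995) treated every fixed $c$, and sequences $c\to\infty$ reaching at best $c=o(\sqrt n)$. They measured the smoothness of the curve $m(y)=E(x|y)$ by the order $r$ of its total variation. Their asymptotic covariance is the sum of a fixed term and a term proportional to $1/(c-1)$, so it falls as the slices grow. Later work allowed $p$ to increase (Zhu, Miao and Peng (2006), Lin, Zhao and Liu (2018)) and treated sliced average variance estimation (Li and Zhu (2007)). Portier (2014) studied the effect of random slice boundaries when $H$ is fixed.

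Results on related rank statistics suggest that smoothness is needed only to control bias. Chatterjee's correlation, which compares adjacent observations, is asymptotically normal about its mean without smoothness (Lin and Han (2022), Kroll (2024)). Its variance, and that of similar statistics, is reduced by using more lags or slowly growing blocks (Klein and Rochet (2023), Ngou, Li, Lin and Cai (2026)).

This leads to our question. *If the bias is set aside, does $\Lambda_n$ keep its root $n$ normal fluctuations as the slices grow?* The fluctuations matter whenever the bias is corrected or cancels, as in a comparison of two samples of equal size.

The answer is no. In the quantile scale of $y$, a slice has width about $c/n$, and the $h$th boundary is displaced by about $\sqrt{hc}/n$ for $h\le H/2$. Runs of about $c$ slices therefore move together relative to the curve, and their errors can add coherently. We determine the exact worst-case size of this effect for all $c$. We also identify non-normal limits at $c\asymp\sqrt n$, where a single run covers the sample. The results concern $\Lambda_n$ and its eigenvalues and eigenvectors for fixed $p$. We make no claim that the estimated span of the $\beta$'s is affected.

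The proofs start from the decomposition used by Hsing and Carroll and by Zhu and Ng. The Efron–Stein inequality then gives the right order when $c\ge\sqrt n$. For smaller $c$ the main step is a covariance bound obtained from ranks modulo $c$, using the familiar Fourier method for walks on a cyclic group (Diaconis (1988)).

## 2. Assumptions and Main Results

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(x,y)$, where $n=cH$ and $c,H\ge2$. Ties in $y$ are broken at random. We may then suppose that $y_i=F^{-1}(U_i)$, where $F$ is the distribution function of $y$, the $U_i$ are uniform on $(0,1)$, and $x_i$ is independent of $U_i$ given $y_i$. Sorting by $U_i$ and writing $x_{(h,j)}$ for the $j$th vector in slice $h$, we have

$$\Lambda_n=\frac1H\sum_{h=1}^H\frac1{c-1}\sum_{j=1}^c(x_{(h,j)}-\bar x_h)(x_{(h,j)}-\bar x_h)^\top.\tag{2.1}$$

Put $\mu(u)=m(F^{-1}(u))$, $\varepsilon=x-m(y)$ and $N(u)=\#\{i:U_i\le u\}$. Norms of vectors and matrices are Euclidean.

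Let $a=(a_k)$ satisfy $1=a_1\ge a_2\ge\cdots\ge0$. We denote by $\mathcal P(a,A)$ the class of laws for which $\mu=\mu_0+\mu_1$, with Borel $\mu_0,\mu_1$, and the following three conditions hold.

(i) $E\|x\|^4\le A^4$.

(ii) For all $k$ and all $t_1\le t_1'\le t_2\le\cdots\le t_k'$,
$$\sum_{i=1}^k\|\mu_0(t_i')-\mu_0(t_i)\|\le A(a_1+\cdots+a_k).$$

(iii) $\|\mu_1(u)-\mu_1(u')\|\le|M(u)-M(u')|$ for a nondecreasing $M$ with $\int_0^1M^4\le A^4$.

Condition (ii) bounds the modulus of variation of Chanturiya (1974). We call $a_k=k^{r-1}$, $0<r\le1$, the case of *order $r$*. It contains the curves of Zhu and Ng that have total variation of order $r$ and are non-expansive outside an interval, in a metric with finite fourth moment. To see this, obtain $\mu_0$ by freezing $m$ outside that interval. Order $1$ includes all bounded curves.

Our examples are single-index models with standard normal $x$. Let $\varphi_p$ be the standard normal density. For a Borel function $g$ with $|g|\le1$ and $\int_0^1g=0$, let $P_g$ have density

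$$\varphi_p(x)\{1+g(y)\,\mathrm{sgn}(e_1^\top x)\},\qquad x\in R^p,\ 0<y<1,\tag{2.2}$$

where $e_1$ is the first coordinate vector. Then $y$ is uniform, (1.1) holds with $K=1$, and $\mu=\sqrt{2/\pi}\,g\,e_1$.

The new component of variance is measured by $\rho$, defined through

$$Q_b=\sum_{(b-1)c<k\le\min(bc,H)}a_k^2,\qquad \Gamma=\sum_{b=1}^{\lceil H/c\rceil}Q_b^2,\qquad \rho^2=\min(1,c/H)\,\Gamma.\tag{2.3}$$

**Theorem 1.** *Let $A^4\ge p(p+2)$. There is a constant $C$, depending only on $p$ and $A$, such that for all $a$, $c$ and $H$,*

$$C^{-1}(1+\rho^2)\le\sup_{\mathcal P(a,A)}nE\|\Lambda_n-E\Lambda_n\|^2\le C(1+\rho^2).\tag{2.4}$$

*The lower bound remains true if the supremum is restricted to the laws $P_g$ in the class.*

For order $r$, summing in (2.3) gives the following orders of magnitude.

| $r$ | $\rho^2$ for $c\le\sqrt n$ | $\rho^2$ for $c\ge\sqrt n$ | $\rho\to0$ exactly when |
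|---|---|---|---|
| $(0,1/2)$ | $c^2/n$ | $1$ | $c=o(n^{1/2})$ |
| $1/2$ | $(c\log c)^2/n$ | $\log^2H$ | $c=o(n^{1/2}/\log n)$ |
| $(1/2,3/4)$ | $c^{4r}/n$ | $H^{4r-2}$ | $c=o(n^{1/(4r)})$ |
| $3/4$ | $c^3\log(2H/c)/n$ | $H$ | $c=o((n/\log n)^{1/3})$ |
| $(3/4,1]$ | $c^2H^{4r-4}$ | $H^{4r-2}$ | $c=o(n^{(2-2r)/(3-2r)})$ |

Thus for $r>1/2$ the worst-case standard deviation rises to order $n^{r-1}$ at $c\asymp\sqrt n$ and then falls again. At $c\asymp\sqrt n$ it has the same order as the bound $A^2H^{-1}\sum_{k\le H}a_k^2$ on the bias, valid when $\mu_1=0$. For $r=1$ we have $\rho\asymp\min(c,H)$. A variance of order $1/n$ for all bounded curves is therefore available exactly when $\min(c,H)$ stays bounded.

In the limit theorems the law of $(x,y)$ is fixed and $n\to\infty$ along a sequence of pairs $(c,H)$. Let $(Z,B)$ be the joint Gaussian limit of

$$Z_n=n^{-1/2}\sum_{i=1}^n(\varepsilon_i\varepsilon_i^\top-\Lambda)\quad\text{and}\quad n^{-1/2}\{N(u)-nu\}.$$

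Here $B$ is a Brownian bridge, and $Z$ is the limit in Theorem 2 of Zhu and Ng.

**Theorem 2.** *(a) If the law belongs to $\mathcal P(a,A)$, $c\to\infty$ and $\rho\to0$, then $\sqrt n(\Lambda_n-E\Lambda_n)\xrightarrow{L}Z$.*

*(b) If $A^4\ge p(p+2)$ and $\rho$ is unbounded, there is a fixed law $P_g\in\mathcal P(a,A)$ under which $nE\|\Lambda_n-E\Lambda_n\|^2$ is unbounded.*

When $\sum a_k^2<\infty$, as for $r<1/2$, the rate is root $n$ for all $c$, but the limit need not be normal. The curve then has one-sided limits. Let $u_j$ be the points of $(0,1)$ at which $\Delta_j=\mu(u_j+)-\mu(u_j-)$ is nonzero. Let $q$ be the function of period one with $q(t)=t(1-t)$ on $[0,1]$.

**Theorem 3.** *Assume that the law belongs to $\mathcal P(a,A)$, that $\sum a_k^2<\infty$ and $\sum\|\Delta_j\|^2<\infty$, and that $c,H\to\infty$. Then, with a remainder tending to zero in $L^2$,*

$$\sqrt n(\Lambda_n-E\Lambda_n)=Z_n+\frac c{\sqrt n}\sum_j\Big\{q\Big(\frac{N(u_j)}c\Big)-Eq\Big(\frac{N(u_j)}c\Big)\Big\}\Delta_j\Delta_j^\top+o(1).\tag{2.5}$$

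*(a) If there are no jumps, or if $c/\sqrt n\to0$, the limit is $Z$.*

*(b) If $c/\sqrt n\to\kappa\in(0,\infty)$ and $Hu_j\to\theta_j$ modulo one for each $j$, the limit is*

$$W=Z+\kappa\sum_j\big\{q(\theta_j+B(u_j)/\kappa)-Eq(\theta_j+B(u_j)/\kappa)\big\}\Delta_j\Delta_j^\top.\tag{2.6}$$

*The variable $b^\top Wb$ is not normal whenever $b^\top\Delta_j\ne0$ for some $j$.*

*(c) If $c/\sqrt n\to\infty$ and $Hu_j\to\theta_j\in(0,1)$ modulo one for each $j$, the limit is $Z+\sum_j(1-2\theta_j)B(u_j)\Delta_j\Delta_j^\top$. A jump for which $Hu_j$ is instead always an integer contributes $\{|B(u_j)|-E|B(u_j)|\}\Delta_j\Delta_j^\top$.*

The condition on $Hu_j$ in (b) always holds along a subsequence. Hence a single jump rules out a normal limit at $c\asymp\sqrt n$, however the estimator is centred. An example is $y=1\{e_1^\top x>0\}+\xi$, with $x$ standard normal and $\xi$ uniform on $(0,1)$.

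The next theorem shows that the rate $n^{r-1}$ is attained by one continuous curve. For $0<s<1/2$ put

$$g_s(u)=(1-2^{-s})\sum_{k\ge0}2^{-sk}\cos(2\pi2^ku).$$

This Weierstrass function is Hölder continuous with exponent $s$, and so has order $r=1-s$. Write $\mathrm{sinc}\,t=\sin(\pi t)/(\pi t)$ and $\gamma_s=\frac12\sum_{k\in\mathbb Z}2^{-2sk}(1-\mathrm{sinc}^22^k)$.

**Theorem 4.** *Under $P_{g_s}$, let $H\to\infty$ through powers of two and let $c/\sqrt n\to\kappa\in(0,\infty)$. Then*

$$H^{2s}(\Lambda_n-\Lambda)\xrightarrow{L}\frac2\pi(1-2^{-s})^2\Big\{\gamma_s+\frac{2^{1+2s}}{\pi^2}\int_0^1\cos\frac{2\pi B(u)}\kappa\,du\Big\}e_1e_1^\top.\tag{2.7}$$

*The error in the smallest eigenvalue, multiplied by $H^{2s}$, converges in law to the coefficient of $e_1e_1^\top$.*

This coefficient is bounded and nondegenerate, so it is not normal.

The effect comes from committing to one set of boundaries. Arrange the sorted observations on a circle, and let $\bar\Lambda_n$ be the average of (2.1) over the $c$ cyclic shifts of the slices. The idea is that of averaged shifted histograms (Scott (1985)) and of overlapping slices (Zhang, Yu and Wu (2018)).

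**Theorem 5.** *Assume only that $E\|x\|^4<\infty$. Then $nE\|\bar\Lambda_n-E\bar\Lambda_n\|^2\le C_pE\|x\|^4$ for all $c$ and $H$. If $c,H\to\infty$, then $\sqrt n(\bar\Lambda_n-E\bar\Lambda_n)\xrightarrow{L}Z$.*

Finally, the root $n$ limits pass to the eigen analysis. Let $\lambda_i(\cdot)$ be the ordered eigenvalues and $b_i(\cdot)$ the unit eigenvectors, with signs chosen continuously near $\Lambda$.

**Theorem 6.** *Under the conditions of Theorem 2(a), or of any part of Theorem 3, let $W$ be the corresponding limit. If $\lambda=\lambda_i(\Lambda)$ is simple and $b=b_i(\Lambda)$, then*

$$\sqrt n\{\lambda_i(\Lambda_n)-\lambda_i(E\Lambda_n)\}\xrightarrow{L}b^\top Wb,\qquad \sqrt n\{b_i(\Lambda_n)-b_i(E\Lambda_n)\}\xrightarrow{L}(\lambda I-\Lambda)^+Wb,$$

*where $+$ denotes the Moore–Penrose inverse.*

## 3. Proofs

A symmetric matrix is determined linearly by finitely many values of its quadratic form. We may therefore prove all upper bounds and expansions with $x$ replaced by a unit projection of $x$, that is, with $p=1$. In Lemmas 1–5, $C$ denotes an absolute constant.

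For a set $S$ of $c$ points, let $v_S(f,g)$ be the sample covariance of the values of $f$ and $g$ on $S$, and let $\mathrm{osc}_Sf$ be the range of $f$ on $S$. Then $|v_S(f,g)|\le\mathrm{osc}_Sf\,\mathrm{osc}_Sg$. Let $S_h$ be the $h$th slice of the $U_i$, and put

$$R(f,g)=\frac1H\sum_hv_{S_h}(f,g),\qquad R(f)=R(f,f).$$

The average of $R$ over the cyclic shifts is denoted by $\bar R$.

Let $U_{[j]}$ be the sample point that lies $j$ places after $U_1$ in cyclic order. It is uniformly distributed. Define

$$\omega_n(f)=\max_{|j|,|l|\le c}\|f(U_{[j]})-f(U_{[l]})\|_4\le2\|f\|_4.$$

If $H\to\infty$, then $\omega_n(f)\to0$ for every $f\in L^4$. This is clear for functions continuous on the circle, and these are dense in $L^4$.

**Lemma 1.** *Under (i),*

$$\sqrt n\{\Lambda_n-\Lambda-R(\mu)\}=Z_n+\zeta_n,\qquad E\zeta_n=0,\qquad E\zeta_n^2\le C\{A^2\omega_n(\mu)^2+A^4/c\}.\tag{3.1}$$

*The same holds for every cyclic shift, and hence for $\bar\Lambda_n$ and $\bar R$.*

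*Proof.* Let $\bar\mu_i$ be the mean of $\mu$ over the slice containing $U_i$. Substituting $x_i=\mu(U_i)+\varepsilon_i$ into (2.1) gives

$$\frac{\zeta_n}{\sqrt n}=\frac2{H(c-1)}\sum_i\{\mu(U_i)-\bar\mu_i\}\varepsilon_i-\frac1{n(c-1)}\sum_h\sum_{j\ne l}\varepsilon_{(h,j)}\varepsilon_{(h,l)}.$$

Given the $U_i$, the $\varepsilon_i$ are independent and centred, with variances $V_i$ satisfying $EV_i^2\le A^4$. So the two terms have mean zero. Their second moments, multiplied by $n$, are at most $16E[\{\mu(U_1)-\bar\mu_1\}^2V_1]$ and $2A^4/(c-1)$ respectively. By Jensen's inequality,

$$E\{\mu(U_1)-\bar\mu_1\}^4\le c^{-1}\sum_{|j|<c}E\{\mu(U_1)-\mu(U_{[j]})\}^4\le2\omega_n(\mu)^4.\tag{3.2}$$

The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 2.** *Let $f$ satisfy (ii). Take at most $H$ finite sets lying in disjoint intervals, and let $d_i$ be the ranges of $f$ on them. Any $l$ of the $d_i^2$ have sum at most $A^2\sum_{k\le l}a_k^2$. If the sets are put into groups of at most $c$, then*

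$$\sum_{\text{groups}}\Big(\sum_{i\in\text{group}}d_i^2\Big)^2\le A^4\Gamma.$$

*Proof.* By (ii), $(d_i)$ is weakly majorized by $(Aa_k)$. Weak majorization of nonnegative sequences is preserved by squaring (Marshall, Olkin and Arnold (2011)), which gives the first claim. It follows that the group totals are weakly majorized by $(A^2Q_b)$. Square once more. ∎

We use the inequality of Efron and Stein (1981) in the form

$$\mathrm{Var}\,T\le\tfrac n2E(T-T')^2\le nE(T-T^-)^2.$$

Here $T$ is a symmetric square integrable statistic, $T'$ is its value when $U_1$ is replaced by an independent copy $U_1'$, and $T^-$ is any function of $U_2,\ldots,U_n$.

**Lemma 3.** *(a) For bounded $f,g$, let $D=\sum_h\mathrm{osc}_{S_h}f\,\mathrm{osc}_{S_h}g$. Then $n\,\mathrm{Var}\,R(f,g)\le2ED^2$.*

*(b) Suppose that $|f(u)-f(u')|\le A_0+|M_1(u)-M_1(u')|$ and $|g(u)-g(u')|\le|M_2(u)-M_2(u')|$, where $M_1,M_2\in L^4$ are nondecreasing. Then*
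$$n\,\mathrm{Var}\,R(f,g)\le C(A_0+\|M_1\|_4)^2\|M_2\|_4^2.$$

*(c) For $f\in L^4$, $n\,\mathrm{Var}\,\bar R(f)\le9\omega_n(f)^4$.*

*Proof.* If a point $u$ of $S$ is exchanged for $u'$, then $v_S(f,g)$ changes by

$$c^{-1}\big[\{f(u')-\bar f\}\{g(u')-\bar g\}-\{f(u)-\bar f\}\{g(u)-\bar g\}\big],\tag{3.3}$$

where the means are taken over the other $c-1$ points.

Replacing $U_1$ by $U_1'$ affects only the slices from the old slice of $U_1$ to the new slice of $U_1'$. Each of these undergoes one exchange, and all exchanged points lie in the closed interval $J$ between $U_1$ and $U_1'$. Thus $|R-R'|\le(D+D')/n$, which proves (a).

For (b), let $\bar M_k$ and $\bar M_k'$ be the means of $|M_k|$ over the old slice of $U_1$ and the new slice of $U_1'$. Put

$$L_k=|M_k(U_1)|+|M_k(U_1')|+2\bar M_k+2\bar M_k'.$$

Exchangeability and Jensen's inequality give $\|L_k\|_4\le6\|M_k\|_4$. By (3.3), each of the two extreme affected slices changes by at most $2(A_0+L_1)L_2/c$. The other affected slices lie in $J$, before and after the replacement. The ranges of $M_2$ on them add up to at most $L_2$, so their total change obeys the same bound. Hence $|R-R'|\le6(A_0+L_1)L_2/n$, and (b) follows.

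For (c), note that $n\bar R(f)$ is the sum of the sample variances in all $n$ cyclic windows of $c$ consecutive points. Compare it with the corresponding sum after $U_1$ is deleted. Of the $c$ windows containing $U_1$, one disappears and $c-1$ undergo one exchange. The other windows are unchanged. By (3.3), the difference has $L^2$ norm at most $\{1+2(c-1)/c\}\omega_n(f)^2\le3\omega_n(f)^2$. ∎

It remains to compare $R$ with $\bar R$. Define

$$\chi(i)=1\{c\mid i\}-1/c,\qquad w(i)=1\{c\mid i\}+1/c,\qquad \psi(t)=(1+t/c^2)^{-2}.$$

**Lemma 4.** *If $X$ is binomial with any parameters $(\nu,\alpha)$, then for every integer $t$,*

$$|E\chi(X+t)|\le C\,E\big[w(X+t)\,\psi(\min(X,\nu-X))\big].$$

*Proof.* Since $\chi$ and $w$ are even, we may assume that $\alpha\le1/2$. It suffices to prove the bound with $\psi(X)$ on the right. Let $z=\mathrm{Var}(X)/c^2$, so that $EX\le2zc^2$.

Suppose that $z\ge1$. We have $\chi(i)=c^{-1}\sum_{k=1}^{c-1}e^{2\pi\mathrm iki/c}$ and

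$$|Ee^{2\pi\mathrm ikX/c}|\le\exp\{-2zc^2\sin^2(\pi k/c)\}\le e^{-8zk^2},\qquad 1\le k\le c/2.$$

So the left side is at most $4e^{-8z}/c$. Since $w\ge1/c$ and $\psi$ is convex and decreasing, $E[w(X+t)\psi(X)]\ge c^{-1}(1+2z)^{-2}\ge e^{-8z}/c$.

Suppose that $z<1$. Chebyshev's inequality gives $P(X>8c^2)\le1/(36c^2)$. As $1/c\le w\le2$, it follows that

$$|E\chi(X+t)|\le Ew(X+t)\le2E[w(X+t);X\le8c^2]\le162\,E[w(X+t)\psi(X)].\qquad∎$$

**Lemma 5.** *If $f$ satisfies (ii), then $nE\{R(f)-\bar R(f)\}^2\le CA^4(c/H)\Gamma$.*

*Proof.* Take $A=1$. Let $X_i=(U_{(i+1)},\ldots,U_{(i+c)})$, with cyclic indices, and let $v_i$ be the sample variance of $f$ on $X_i$. Then

$$H\{R(f)-\bar R(f)\}=\sum_{i=0}^{n-1}\chi(i)v_i.$$

The terms with $i>n-c$ contribute at most $1\le\Gamma^{1/2}$ in absolute value. Split the remaining sum as $Y_1+Y_2$, according as $U_{(i+1)}\le1/2$ or not. Since $n/H^2=c/H$, it suffices to show that $EY_1^2+EY_2^2\le C\Gamma$.

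Let $L=\lceil H/c\rceil$. For $b\le L$, let $T_b$ be the sum of $w(i)v_i$ over those $i\le n-c$ with $(b-1)c^2\le i<bc^2$. Windows whose indices are congruent modulo $c$ lie in disjoint intervals. Applying Lemma 2 to each residue class, and then Minkowski's inequality, gives for every sample

$$\sum_bT_b^2\le4\Gamma,\qquad\Big(\sum_bT_b\Big)^2\le4L\Gamma.\tag{3.4}$$

For $i+c\le j\le n-c$, put $k=j-i-c$ and $l=n-j-c$. The joint density of $(X_i,X_j)$ is

$$\frac{n!}{i!\,k!\,l!}\,\ell_1^{\,i}\ell_2^{\,k}\ell_3^{\,l},\tag{3.5}$$

where $\ell_1,\ell_2,\ell_3$ are the lengths of the gaps before, between and after the two windows. Fix $i$ and the positions of all points in both windows. As a function of $k$, (3.5) is then proportional to the binomial probabilities with parameters $n-2c-i$ and $\ell_2/(\ell_2+\ell_3)$. Apply Lemma 4 and integrate over the positions. For every bounded $\phi\ge0$ we obtain

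$$\Big|\sum_{j\ge i+c}\chi(j)E\phi(X_i,X_j)\Big|\le C\sum_{j\ge i+c}w(j)\{\psi(k)+\psi(l)\}E\phi(X_i,X_j).$$

Put $\tilde v_i=v_i1\{U_{(i+1)}\le1/2\}$ and take $\phi(X_i,X_j)=\tilde v_i\tilde v_j$. Pairs with $|i-j|<c$ are bounded directly by using $|\chi|\le w$. This gives

$$EY_1^2\le CE\sum_{i\le j\le n-c}w(i)w(j)\tilde v_i\tilde v_j\big\{\psi((j-i-c)_+)+\psi(n-j-c)\big\}.\tag{3.6}$$

The first term in braces contributes at most

$$CE\sum_{b,b'}T_bT_{b'}(1+|b-b'|)^{-2}\le C\Gamma.$$

In the second term, $\psi(n-j-c)\le16/L^2$ when $j\le3n/4$, so these indices contribute at most $C\Gamma$ by (3.4). If $j>3n/4$, then $\tilde v_j=0$ unless $N(1/2)>3n/4$. That event has probability at most $e^{-n/8}$ by Hoeffding's inequality. These indices therefore contribute at most $CL\Gamma e^{-n/8}\le C\Gamma$.

For $Y_2$, fix $j$ instead and regard (3.5) as a binomial probability in $i$. We obtain (3.6) with the complementary indicators and with $\psi(i)$ in place of $\psi(n-j-c)$. Now $\psi(i)\le16/L^2$ when $i\ge n/4$, and smaller indices contribute only if $N(1/2)<n/4$. The same bound follows. ∎

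**Proof of the upper bound in Theorem 1.** By Lemma 1 it suffices to bound the variance of

$$R(\mu)=R(\mu_0)+R(2\mu_0+\mu_1,\mu_1).$$

The last term has variance at most $CA^4/n$ by Lemma 3(b). If $c\ge H$, Lemmas 2 and 3(a) give $n\,\mathrm{Var}\,R(\mu_0)\le2A^4Q_1^2=2A^4\rho^2$. If $c<H$, Lemmas 3(c) and 5 give

$$n\,\mathrm{Var}\,R(\mu_0)\le C\{\omega_n(\mu_0)^4+A^4\rho^2\},\tag{3.7}$$

and $\omega_n(\mu_0)\le A$. ∎

**Proof of the lower bound in Theorem 1.** Under $P_0$, each diagonal element of $\Lambda_n$ has variance $2/(n-H)$. Put $d=\min(c,H)$. Since $\rho^2\le2d^2$, we may assume that $d$ exceeds a large absolute constant. We shall construct $g$, with $|g|\le1$ and satisfying (ii) with constant $2$, such that

$$n\,\mathrm{Var}\,R(g)\ge C^{-1}\rho^2.\tag{3.8}$$

The law (2.2) associated with $(g-\int g)/2$ then belongs to $\mathcal P(a,A)$. Lemma 1 and the bound under $P_0$ give (2.4).

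*The construction.* Let $t_k=(\lceil H/4\rceil+\tfrac14+2k)/H$ and $I_k=(t_{k-1},t_k]$, for $1\le k\le\lfloor H/8\rfloor$. These intervals lie in $[1/4,3/4]$. Divide them into consecutive groups of $\lfloor10^{-4}d\rfloor$, discarding an incomplete group at the end. Put

$$g=\sum_b\eta_b\sum_{k\in\text{group }b}\sigma_ka_k1_{I_k},$$

where the $\sigma_k\in\{-1,1\}$ and $\eta_b\in\{0,1\}$ are independent and uniform. In any sum of the form (ii), each $I_k$ contains at most one left endpoint and one right endpoint of a nonzero term. Thus every realization satisfies (ii) with constant $2$.

Let $R_b=\sum_{k\in\text{group }b}a_k^2R(1_{I_k})$ and $q_b=\sum_{k\in\text{group }b}a_k^2$. The variance over the sample is a convex functional, so

$$E_{\sigma,\eta}\mathrm{Var}\,R(g)\ge E_\eta\mathrm{Var}\Big(\sum_b\eta_bR_b\Big)\ge\frac14\sum_b\mathrm{Var}\,R_b.\tag{3.9}$$

We also have $\sum_bq_b^2\ge C^{-1}\Gamma$. Indeed, if the grouping is continued until it covers $1,\ldots,H$, each sum $Q_b$ is covered by a bounded number of groups, and each group meets at most two such sums. The retained groups are a fixed fraction of all these groups, and they have the largest totals. So (3.8) will hold for some realization once we prove

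$$n\,\mathrm{Var}\,R_b\ge C^{-1}\min(1,c/H)\,q_b^2.\tag{3.10}$$

*One group.* Let the group occupy $I=(t_{k_0},t_{k_1}]$, whose length is at most $1/4$. Write $N_0=N(t_{k_0})$ and $\delta_k=N(t_k)-N_0-2c(k-k_0)$. Let $\mathcal G$ be generated by the sample points in $I$. Consider the $\mathcal G$-measurable event

$$\mathcal E=\Big\{\max_{k_0\le k\le k_1}|\delta_k|\le c/16,\ \ |\delta_{k_1}|\le2\sqrt n\Big\}.$$

The sequence $\delta_k/(1-t_k+t_{k_0})$ is a martingale with final variance at most $\frac43n|I|\le3\cdot10^{-4}c^2$. Doob's and Chebyshev's inequalities give $P(\mathcal E)\ge1/2$.

On $\mathcal E$, every $I_k$ in the group contains more than $c$ sample points, so no slice straddles both of its ends. A set of $j$ zeros and $c-j$ ones has sample variance $\frac c{c-1}q(j/c)$. Hence $R_b=\Psi(N_0/c)$, where

$$\Psi(t)=\frac c{(c-1)H}\sum_{k=k_0+1}^{k_1}a_k^2\{q(t+\delta_{k-1}/c)+q(t+\delta_k/c)\}.$$

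This function has period one, and $\Psi'\ge q_b/(4H)$ on $[1/8,3/8]$.

Given $\mathcal G$, the count $N_0$ is binomial with success probability in $[1/4,3/4]$. On $\mathcal E$ it has at least $n/2$ trials, and its mean is within $2\sqrt n$ of $nt_{k_0}$. By Stirling's formula, every integer within $\sqrt n$ of $nt_{k_0}$ has conditional probability at least $C^{-1}n^{-1/2}$.

Put $\delta=\min(1,\sqrt n/c)/16$, and recall that $nt_{k_0}/c\equiv1/4$ modulo one. At least $C^{-1}\sqrt n$ of these integers $j$ have $j/c\in[1/4+\delta,1/4+2\delta]$ modulo one. The same is true for $[1/4-2\delta,1/4-\delta]$. Therefore $\mathrm{Var}(R_b|\mathcal G)\ge C^{-1}\delta^2q_b^2/H^2$ on $\mathcal E$. As $nH^{-2}\min(1,n/c^2)=\min(c/H,1)$, this proves (3.10). ∎

**Proof of Theorem 2.** We first remove the tails. For $0<\eta<1/2$, put $u^\eta=\min\{\max(u,\eta),1-\eta\}$ and $\mu^\eta(u)=\mu_0(u)+\mu_1(u^\eta)$. This curve satisfies (ii) with constant $A+M(1-\eta)-M(\eta)$. Also

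$$R(\mu)-R(\mu^\eta)=R(\mu+\mu^\eta,\mu-\mu^\eta).$$

Apply Lemma 3(b) with $A_0=2A$, $M_1=2M$ and $M_2(u)=M(u)-M(u^\eta)$. By dominated convergence $\|M_2\|_4\to0$ as $\eta\to0$, and so

$$\lim_{\eta\to0}\ \sup_{c,H}\ n\,\mathrm{Var}\{R(\mu)-R(\mu^\eta)\}=0.\tag{3.11}$$

In (a), $\Gamma\ge1$ and $\rho\to0$ force $c/H\to0$. Applying (3.7) to $\mu^\eta$ and using (3.11), we find that $n\,\mathrm{Var}\,R(\mu)\to0$. Lemma 1 and the central limit theorem prove (a).

For (b), consider the Banach space of Borel functions with integral zero that satisfy (ii), normed by the best constant in (ii). This norm dominates the supremum norm. The maps $T_n(g)=\sqrt n\{R(g)-ER(g)\}$ are continuous quadratic maps into $L^2$. Suppose they were bounded at each $g$. By Baire's theorem they would be uniformly bounded on some ball, with centre $g_0$ say. The identity

$$2T_n(g)=T_n(g_0+g)+T_n(g_0-g)-2T_n(g_0)$$

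would then make them uniformly bounded on the unit ball, contrary to (3.8). Hence $\|T_n(g)\|_2$ is unbounded for some $g$ of norm one. By Lemma 1, $P_g$ has the required property. ∎

**Proof of Theorem 3.** Let $\Xi_n(\mu)$ be the second term on the right of (2.5). By Lemma 1 we must show that

$$\sqrt n\{R(\mu)-ER(\mu)\}-\Xi_n(\mu)\to0\quad\text{in }L^2.\tag{3.12}$$

Since $q$ has Lipschitz constant one, the $j$th term of $\Xi_n$ has standard deviation at most $\Delta_j^2/2$. Tails of the series are therefore negligible, uniformly in $n$.

The jumps of $\mu_0$ are square summable by Lemma 2. If $\eta$ and $1-\eta$ are continuity points of $\mu_0$ and $\mu_1$, then $\mu^\eta$ has the jumps of $\mu$ inside $(\eta,1-\eta)$ and those of $\mu_0$ outside. So $\Xi_n(\mu)-\Xi_n(\mu^\eta)$ is uniformly small in $L^2$ for small $\eta$. By (3.11), we may assume that $\mu$ itself satisfies (ii). We may also take $\mu$ left continuous, since this changes only countably many values.

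Fix $\tau>0$, and let $J_\tau$ be the number of jumps larger than $\tau$ in absolute value. Put

$$g=\sum_{|\Delta_j|>\tau}\Delta_j1_{(u_j,1)},\qquad\nu=\mu-g.$$

By compactness there is an $\ell>0$ such that every interval of length $\ell$ contains at most one jump of $g$, and $\nu$ has range at most $2\tau$ on it. Let $\mathcal E_n$ be the event that all slices have length at most $\ell$. As $c/n\to0$, Hoeffding's inequality on a fixed finite partition shows that $P(\mathcal E_n^c)$ is exponentially small in $n$. On $\mathcal E_n$,

$$\sqrt n\,R(g)=\frac c{c-1}\,\frac c{\sqrt n}\sum_{|\Delta_j|>\tau}\Delta_j^2\,q(N(u_j)/c).$$

Both sides are always $O(\sqrt n)$, so (3.12) holds for $g$.

Next, $R(\mu)-R(g)=R(\nu,\mu+g)$, and we apply Lemma 3(a). For fixed $\tau$, its variable $D$ is bounded uniformly in $n$ by Lemma 2. On $\mathcal E_n$, the sum $\sum_h\mathrm{osc}_{S_h}^2(\mu+g)$ has a bound independent of $\tau$. Put $\bar a_k=(a_1+\cdots+a_k)/k$. The $k$th largest of the ranges $\mathrm{osc}_{S_h}\mu$ is at most $A\bar a_k$, and so on $\mathcal E_n$

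$$\sum_h\mathrm{osc}_{S_h}^2\nu\le4\tau^2J_\tau+\sum_k\min(2\tau,A\bar a_k)^2.$$

The right side tends to zero with $\tau$, because $\sum\Delta_j^2<\infty$ and, by Hardy's inequality, $\sum\bar a_k^2<\infty$. The Cauchy–Schwarz inequality gives $\lim_{\tau\to0}\limsup_nED^2=0$. This proves (3.12), and hence (2.5).

Part (a) is immediate. For (b) and (c), write

$$N(u_j)/c=Hu_j+(\sqrt n/c)\,n^{-1/2}\{N(u_j)-nu_j\}.$$

Truncate the series and apply the multivariate central limit theorem. In (c), use $q'(\theta)=1-2\theta$ for $0<\theta<1$, and $q(t)\sim|t|$ at zero. The expectations converge because $q$ is Lipschitz and the normalized counts are bounded in $L^2$.

To prove non-normality in (b), write $b^\top Wb=Z_b+\Phi(B)$, where $Z_b=b^\top Zb$. This variable has mean zero, and $\Phi$ is bounded above by

$$\phi=\kappa\sum_j(b^\top\Delta_j)^2\{1/4-Eq(\theta_j+B(u_j)/\kappa)\}>0.$$

With $\gamma(u)=\mathrm{Cov}(Z_b,B(u))$, exponential tilting of the Gaussian law gives

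$$\log Ee^{tb^\top Wb}-\tfrac12t^2\,\mathrm{Var}\,Z_b=\log Ee^{t\Phi(B+t\gamma)}.\tag{3.13}$$

There is a finite $J$ such that $\Phi(B)\ge\phi/2$ whenever the numbers $\theta_j+B(u_j)/\kappa$, $j\le J$, are all close enough to $1/2$ modulo one. The vector $(B(u_j))_{j\le J}$ has a positive continuous density. By periodicity, this event has probability at least some $\alpha>0$ under every deterministic shift of $B$. So for $t>0$ the right side of (3.13) lies between $\log\alpha+t\phi/2$ and $t\phi$. If $b^\top Wb$ were normal, the left side would be a constant multiple of $t^2$, which is impossible. ∎

**Proof of Theorem 4.** Lemma 1 gives

$$\Lambda_n-\Lambda=(2/\pi)R(g_s)e_1e_1^\top+O_p(n^{-1/2}),$$

and $H^{2s}=o(\sqrt n)$. Also $\Lambda=I-(2/\pi)(\int g_s^2)e_1e_1^\top$. By Weyl's inequality, both assertions follow once we find the limit of $H^{2s}R(g_s)$.

Write $H=2^j$. Then $g_s(u)=(1-2^{-s})H^{-s}G(Hu)$, where

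$$G(t)=\sum_{k\ge-j}2^{-sk}\cos(2\pi2^kt).$$

The uniform quantile process converges weakly to $-B$ in the supremum norm (Shorack and Wellner (1986)). By the Skorokhod representation we may assume that, almost surely and uniformly in $h\le H$ and $l\le c$,

$$HU_{(c(h-1)+l)}=h-1+l/c-B(h/H)/\kappa+o(1).\tag{3.14}$$

For fixed $L\ge1$, let $G_L$ contain the terms with $|k|\le L$. On any interval of length two, the range of $G$ is $O(1)$ and that of $G-G_L$ is $O(2^{-sL}+2^{-(1-s)L})$, uniformly in $j\ge L$. We may therefore work with $G_L$ and let $L\to\infty$ afterwards.

Since $G_L$ is Lipschitz, (3.14) shows that its sample variance in slice $h$ is $V_L(h-1-B(h/H)/\kappa)+o(1)$, uniformly in $h$, where

$$V_L(t)=\int_t^{t+1}G_L^2-\Big(\int_t^{t+1}G_L\Big)^2.$$

This is a trigonometric polynomial with frequencies in $2^{-L}\mathbb Z$. Average over runs of $2^L$ consecutive values of $h$, and use the uniform continuity of $B$. All noninteger frequencies disappear. Hence the average over all slices converges to $\int_0^1\tilde V_L(-B(u)/\kappa)\,du$, where $\tilde V_L$ consists of the terms of $V_L$ with integer frequency.

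For $z$ uniform on $[t,t+1]$, the covariance of $\cos2\pi\lambda z$ and $\cos2\pi\lambda'z$ is

$$\frac12\sum_\pm\{\mathrm{sinc}(\lambda\pm\lambda')-\mathrm{sinc}\,\lambda\ \mathrm{sinc}\,\lambda'\}\cos\{2\pi(\lambda\pm\lambda')(t+\tfrac12)\}.$$

When $\lambda$ and $\lambda'$ are powers of two, an integer frequency arises in only three ways.

1. The frequency is zero. Then $\lambda=\lambda'$, and the term is $(1-\mathrm{sinc}^2\lambda)/2$.
2. Both are integers and the frequency is nonzero. The coefficient then vanishes.
3. $\lambda=\lambda'=1/2$ and the sign is plus. The term is $2\pi^{-2}\cos2\pi t$.

Consequently

$$\tilde V_L(t)=\frac12\sum_{|k|\le L}2^{-2sk}(1-\mathrm{sinc}^22^k)+\frac{2^{1+2s}}{\pi^2}\cos2\pi t.$$

Letting $L\to\infty$ gives (2.7). ∎

**Proofs of Theorems 5 and 6.** Theorem 5 follows from Lemmas 1 and 3(c), since $\omega_n(\mu)\le2\|x\|_4$ always and $\omega_n(\mu)\to0$ when $H\to\infty$.

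For Theorem 6, (3.1) and (3.2) show that $E\Lambda_n\to\Lambda$. A simple eigenvalue and its eigenvector are continuously differentiable functions of the matrix near $\Lambda$. Their derivatives at $\Lambda$ are $W\mapsto b^\top Wb$ and $W\mapsto(\lambda I-\Lambda)^+Wb$. A first order expansion about $E\Lambda_n$ completes the proof. ∎
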